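# Approximating the Number of Edges Added in Interval Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

The flow metrics of Bornstein and Vempala give an $O(\log n)$ approximation for interval graph completion, where the cost is the size of the whole supergraph. We approximate the number of *added* edges. If an unweighted graph can be made an interval graph by adding $k$ edges, our randomized polynomial-time algorithm adds $O(k\sqrt{\log(k+2)})$ edges. It rests on an exact reduction to minimum 2CNF deletion, obtained by relaxing the vertex ordering to a tournament. The same relaxation and rounding give the same factor for the cost of an unweighted linear arrangement in excess of the number of edges. Using known algorithms for width, these two orderings can be made to approximate pathwidth and cutwidth, respectively, within $O(\log n)$ at the same time. We also obtain a randomized polynomial kernel for interval completion.

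## 1 Introduction

In many ordering problems, part of the cost is paid by every solution. A linear arrangement of a graph $G=(V,E)$ gives each edge length at least one, and an interval supergraph of $G$ contains all of $E$. An approximation factor for the total cost may then say nothing about the part that can be avoided. For instance, when $G$ is dense, the complete graph approximates its smallest interval supergraph within a constant factor, even if one new edge would have been enough.

Bornstein and Vempala [8] treat four ordering problems with a single relaxation, the flow metric. On graphs with $n$ vertices they obtain the factor $O(\log n)$ for minimum linear arrangement and minimum interval graph completion, matching Rao and Richa [16]. They obtain $O(\log^2 n)$ for minimum cut linear arrangement (cutwidth) and minimum pathwidth.

All four factors have since been lowered. Semidefinite spreading metrics give $O(\sqrt{\log n}\log\log n)$ for linear arrangement [9,11] and for interval completion [9]. Janfaza and Qaempanah [13] recently reached $O(\sqrt{\log n})$ for linear arrangement. The two widths were approximated within $\log^{1+o(1)}n$ by Bansal, Katzelnick and Schwartz [6], and then within $O(\log n)$ by Anand [5].

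For interval completion, each of these guarantees concerns the total size $|E|+k$, where $k$ is the least number of edges to be added. The quantity $k$ itself has been studied in parameterized complexity [7], but we know of no earlier polylogarithmic approximation for it in polynomial time.

In this paper we give one. For an unweighted graph, our main result (Theorem 4.3) finds in randomized polynomial time an interval supergraph with

$$|E|+O\big(k\sqrt{\log(k+2)}\big)$$

edges. The bound in [8, Theorem 4.3] is $O(\log n)(|E|+k)$, and the bound in [9] is $O(\sqrt{\log n}\log\log n)(|E|+k)$. Since $k\le n^2$, our factor is always $O(\sqrt{\log n})$, and it no longer multiplies $|E|$. Under the Small Set Expansion hypothesis a constant factor is impossible, even for the total size [17].

As in [8], one relaxation and one rounding serve several problems. If an unweighted graph has a linear arrangement of cost $|E|+k$, we find one of cost $|E|+O(k\sqrt{\log(k+2)})$, and this extends to hypergraphs. Losing only a constant factor, the interval supergraph can also be given width within $O(\log n)$ of the pathwidth, and the arrangement can be given width within $O(\log n)$ of the cutwidth. The width factors come from [5], and we do not improve them. Finally, our reduction is exact, so it gives a randomized polynomial kernel for interval completion. The existence of a polynomial kernel is left open in [7].

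The closest earlier work is [13]. It relaxes a linear arrangement to a tournament, approximates the resulting Min UnCut instance with [1], and rounds by the tournament QuickSort of [2]. It thereby proves a conjecture of Pelsmajer, Schaefer and Štefankovič, for which it also reports an independent proof by Denktaş. Its argument already yields the factor $O(\sqrt{\log n})$ for the excess of a linear arrangement over $|E|$.

We follow that plan with two new ingredients. The first is an inequality for the last position of an arbitrary *set* under pivoting. For one vertex it is the rank identity of Ailon and Mohri [3], and a related phenomenon in scheduling was found by Ambühl and Mastrolilli [4]. The second is a formulation of interval completion in which the original edges contribute exactly $|E|$ in every tournament, while the added edges correspond to violated 2-clauses. The inequality loses no constant factor, so $|E|$ can be subtracted from both sides. The passage from $\log n$ to $\log k$, and the kernel, use the results of Kratsch and Wahlström [15].

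Throughout, graphs are simple and unweighted, logarithms are binary, and $\rho(k)=\sqrt{\log(k+2)}$. Our approximation algorithms always return a feasible solution, and they meet their bounds with probability at least $1-2^{-n}$.

## 2 A tournament relaxation for linear orderings

A tournament $T$ on $V$ contains exactly one of the arcs $u\to v$ and $v\to u$ for each pair of distinct vertices. We identify an ordering $\pi:V\to\{1,\dots,n\}$ with the tournament in which $u\to v$ when $\pi(u)<\pi(v)$. For $A,B\subseteq V$, put

$$\mathrm{In}_T(A)=A\cup\{w: w\to a\text{ for some }a\in A\},$$

$$\mathrm{Out}_T(B)=B\cup\{w: b\to w\text{ for some }b\in B\}.$$

A *window* is a pair $(B,A)$ with $A\cap B\neq\emptyset$. Its *content* is

$$W_T(B,A)=\mathrm{Out}_T(B)\cap \mathrm{In}_T(A).$$

In an ordering, the content runs from the first vertex of $B$ to the last vertex of $A$. In any tournament, comparing a vertex with a fixed element of $A\cap B$ shows that it lies in $\mathrm{In}_T(A)$ or in $\mathrm{Out}_T(B)$. Therefore

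$$|W_T(B,A)|=|\mathrm{In}_T(A)|+|\mathrm{Out}_T(B)|-n. \tag{1}$$

**Definition 2.1** *A* window system *is a list of windows $(B_j,A_j)$. The* size *and the* excess *of a tournament $T$ are*

$$\Phi(T)=\sum_j|W_T(B_j,A_j)|,\qquad \mathrm{ex}(T)=\sum_j\big|W_T(B_j,A_j)\setminus(A_j\cup B_j)\big|.$$

*The system is* balanced *if $\Phi(T)-\mathrm{ex}(T)$ is the same for every tournament $T$.*

Our relaxation minimizes the excess over all tournaments. It can be written as a 2CNF formula with *hard* and *soft* clauses. An assignment is *feasible* if it satisfies the hard clauses, and its *cost* is the number of soft clauses it violates.

Take one Boolean variable for each pair of vertices, and call its two literals $x_{uv}$ and $x_{vu}=\neg x_{uv}$. These describe a tournament, with $x_{uv}$ meaning $u\to v$. For each $j$ and each $w\notin A_j\cup B_j$, take two further variables $y_{jw},z_{jw}$ and the clauses

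$$\neg x_{wa}\vee y_{jw}\qquad\forall a\in A_j\qquad\text{(hard)},\tag{2}$$

$$\neg x_{bw}\vee z_{jw}\qquad\forall b\in B_j\qquad\text{(hard)},\tag{3}$$

$$\neg y_{jw}\vee\neg z_{jw}\qquad\text{(soft)}.\tag{4}$$

Call this formula (TR). Its size is polynomial in $n$ and the number of windows.

**Theorem 2.2** *For every tournament $T$, the least cost of a feasible assignment of (TR) that describes $T$ is $\mathrm{ex}(T)$.*

**Proof.** Clauses (2) force $y_{jw}$ to be true exactly when $w\in\mathrm{In}_T(A_j)$. Clauses (3) force $z_{jw}$ to be true exactly when $w\in\mathrm{Out}_T(B_j)$. Making all unforced variables false is feasible and cheapest. Clause (4) then fails exactly when $w\in W_T(B_j,A_j)$. □

In a flow metric, the indicators that one vertex lies between two others are fractional, and they sum to one on each triple. In a tournament these indicators stay integral, and it is their sum that is relaxed: it equals three on a directed triangle.

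## 3 Rounding algorithms

We use two procedures. Algorithm A turns a tournament into an ordering without increasing its size. Algorithm B finds a good assignment of (TR), and hence a good tournament.

Algorithm A keeps an ordered partition of $V$ into *blocks*, such that all arcs between different blocks point forward. For a block $S$ and a *pivot* $p\in S$, let

$$L_p=\{w\in S:w\to p\},\qquad R_p=\{w\in S:p\to w\}.$$

Let $T^p$ be the tournament obtained from $T$ by reversing every arc that goes from $R_p$ to $L_p$.

**Rounding Algorithm A**

1. Start with the given tournament $T$ and the single block $V$.
2. Take a block $S$ with at least two vertices, and choose $p\in S$ minimizing $\Phi(T^p)$.
3. Replace $T$ by $T^p$. Replace $S$ by the blocks $L_p,\{p\},R_p$ in this order, omitting empty ones.
4. Repeat steps 2 and 3 until all blocks are single vertices, and return their order.

**Lemma 3.1** *For every block $S$ and every $A\subseteq V$,*

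$$\frac1{|S|}\sum_{p\in S}|\mathrm{In}_{T^p}(A)|\le|\mathrm{In}_T(A)|.$$

*The same holds with $\mathrm{Out}$ in place of $\mathrm{In}$.*

**Proof.** Only arcs inside $S$ change, so no vertex outside $S$ enters or leaves $\mathrm{In}(A)$. If $A$ misses $S$, no arc into $A$ changes. If $A$ meets a block after $S$, then $S\subseteq\mathrm{In}(A)$ both before and after the pivot. In these two cases we have equality.

In the remaining case, let $A'=A\cap S$. Both before and after the pivot, a vertex of $S$ belongs to $\mathrm{In}(A)$ exactly when it lies in $A'$ or has an arc into $A'$. Put

$$D=S\cap\mathrm{In}_T(A),\qquad C=S\setminus D.$$

Let $e(X,Y)$ count the arcs of $T$ from $X$ to $Y$.

Suppose $p\in D$. A vertex that enters $\mathrm{In}(A)$ lies in $C$. It must also gain an outgoing arc, so it lies in $L_p$. Thus $|\mathrm{In}(A)|$ grows by at most $|C\cap L_p|=e(C,\{p\})$.

Suppose $p\in C$. Every vertex of $A'$ has an arc to $p$, so $A'\subseteq L_p$. In $T^p$ no vertex of $R_p\cup\{p\}$ has an arc into $L_p$, so none of these vertices belongs to $\mathrm{In}_{T^p}(A)$. The vertices of $L_p$ keep their status, because the arcs inside $L_p$ are unchanged. Thus $|\mathrm{In}(A)|$ drops by exactly $|D\cap R_p|=e(\{p\},D)$.

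The sum of the changes over all pivots is therefore at most

$$\sum_{p\in D}e(C,\{p\})-\sum_{p\in C}e(\{p\},D)=e(C,D)-e(C,D)=0.$$

For $\mathrm{Out}$, reverse all arcs and the order of the blocks. This commutes with pivoting and exchanges $\mathrm{In}$ with $\mathrm{Out}$. □

**Theorem 3.2** *Given a balanced window system and a tournament $T$, Algorithm A finds in polynomial time an ordering $\pi$ with $\mathrm{ex}(\pi)\le\mathrm{ex}(T)$. Consequently, for a balanced system, the optimum of (TR) equals the least excess of an ordering.*

**Proof.** By (1) and Lemma 3.1, the average of $\Phi(T^p)$ over $p\in S$ is at most $\Phi(T)$. So no iteration increases $\Phi$. Each iteration increases the number of blocks and keeps the arcs between blocks pointing forward. After at most $n-1$ iterations we have an ordering $\pi$ with $\Phi(\pi)\le\Phi(T)$. Subtracting the constant $\Phi-\mathrm{ex}$ gives the first claim. The second follows from Theorem 2.2, since every ordering is a tournament. □

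To solve (TR) approximately we use two published results.

**Fact 3.3** (Agarwal, Charikar, Makarychev and Makarychev [1]) *There is a randomized polynomial-time algorithm that takes a 2CNF formula with $M$ clauses and, with probability at least $2/3$, finds an assignment violating at most $O(\rho(M))$ times the least possible number of clauses.*

This extends to formulas with satisfiable hard clauses, in which repeated clauses and unit clauses $a\vee a$ are allowed. Suppose there are $m$ soft clauses. Replace each soft clause $a\vee b$ by the pair $a\vee t$, $\neg t\vee b$, with $t$ a fresh variable. Replace each hard clause by $m+1$ such pairs. The optimum is unchanged and the size grows polynomially. An output that violates an original hard clause violates more than $m$ new clauses, so any feasible assignment can be returned in its place.

**Fact 3.4** (Kratsch and Wahlström [15], cut covering) *There is a randomized polynomial-time algorithm that takes a digraph and a set $X$ of its vertices, and returns a set $Z$ of $O(|X|^3)$ vertices. With probability at least $2/3$, for all $P,Q\subseteq X$, the set $Z$ contains a minimum vertex cut from $P$ to $Q$. Here cuts may contain vertices of $X$.*

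Fact 3.3 already gives a factor depending on the size of (TR). To make it depend only on the optimum, we first shrink the formula. This idea is from [15]; we give the details for formulas with hard clauses.

The *implication digraph* of a set of clauses has the literals as vertices. It has the arcs $\neg a\to b$ and $\neg b\to a$ for each clause $a\vee b$. We need the following standard observation.

**Lemma 3.5** *Let $H$ be a satisfiable set of 2-clauses and let $\beta$ be a partial assignment. Suppose that the implication digraph of $H$ has no path from a literal made true by $\beta$ to a literal made false by $\beta$. Then $\beta$ can be extended in polynomial time to satisfy $H$.*

**Proof.** Find an assignment $\alpha$ satisfying $H$. Let $R$ consist of the literals reachable from those made true by $\beta$, including those literals themselves. If true literals $t,t'$ reached $a$ and $\neg a$ respectively, then by contraposition $a$ would reach $\neg t'$. So $t$ would reach $\neg t'$, contrary to the hypothesis.

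We may therefore make all of $R$ true and use $\alpha$ on the other variables. Consider a clause $a\vee b$, where $a$ is true under $\alpha$. Either $a$ remains true, or $\neg a\in R$ and hence $b\in R$. □

**Rounding Algorithm B**

1. Find any feasible assignment $\alpha$.
2. Let $F$ be the set of soft clauses violated by $\alpha$, and let $s=|F|$. If $s=0$, return $\alpha$. Otherwise let $U$ contain both literals of each variable occurring in $F$.
3. Form the implication digraph of all clauses outside $F$. Subdivide each arc that comes from a soft clause by its own new vertex. Replace each literal by $2s+1$ twins with the same in- and out-neighbors. Apply Fact 3.4, with $X$ the set of twins of literals in $U$, to get $Z$.
4. Let $F'$ consist of $F$ and the soft clauses that have a subdividing vertex in $Z$. Let $H'$ consist of all other clauses, hard or soft. Build a *small formula* on the variables of $F'$. Its soft clauses are $F'$. It has the hard clause $\neg a\vee b$ whenever $a,b$ are distinct literals on these variables and $a$ reaches $b$ in the implication digraph of $H'$.
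5. Apply Fact 3.3 to the small formula, and extend the answer by Lemma 3.5 to satisfy $H'$.
6. Run steps 3–5 independently a polynomial number of times. If the best answer costs less than $s$, call it $\alpha$ and go to step 2. Otherwise return $\alpha$.

**Theorem 3.6** *Given a 2CNF formula with satisfiable hard clauses and optimum $k$, Algorithm B finds a feasible assignment of cost $O(k\rho(k))$ in randomized polynomial time.*

**Proof.** The assignment $\alpha$ satisfies $H'$, and every assignment satisfying $H'$ restricts to a feasible assignment of the small formula. Conversely, by Lemma 3.5, every feasible assignment of the small formula extends to satisfy $H'$. The extension is feasible for the original formula and has the same cost. So step 5 is well defined for any $Z$.

Suppose that $Z$ has the property in Fact 3.4. We claim that the small formula has optimum at most $2k$.

Let $\alpha^*$ be optimal for the original formula. Say it violates $k_1$ clauses of $F$ and $k_2$ other clauses, so that $k_1+k_2=k\le s$. Let $P$ consist of the twins of the literals of $U$ that are true under $\alpha^*$, and let $Q$ consist of the twins of those that are false. A path from $P$ to $Q$ uses an implication from a true literal to a false one. That implication comes from one of the $k_2$ violated soft clauses outside $F$. Hence some vertex cut from $P$ to $Q$ has size at most $2k_2$.

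It follows that $Z$ contains a minimum cut $K$ with $|K|\le 2k_2\le 2s$. This cut misses some twin of every literal, and any path can be rerouted through the missed twins. By minimality, $K$ contains only subdividing vertices.

Delete from the original formula the clauses of $F$ and the at most $2k_2$ clauses having a vertex in $K$. All deleted clauses belong to $F'$. The remaining clauses are satisfied by $\alpha$. Their implication digraph has no path from a literal of $U$ true under $\alpha^*$ to a literal of $U$ false under $\alpha^*$. By Lemma 3.5, they are satisfied by an assignment that agrees with $\alpha^*$ on the variables of $F$. This assignment satisfies $H'$ and violates at most $k_1+2k_2\le2k$ clauses. The claim follows.

We have $|X|\le4s(2s+1)$, so $|F'|=O(s^6)$ and the small formula has $O(s^{12})$ clauses. Thus, with constant probability, one run of steps 3–5 gives cost at most $c\,k\rho(s)$, for an absolute constant $c$.

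The integer $s$ decreases at each return to step 2, so there are polynomially many rounds. The repetitions in step 6 make all rounds succeed except with exponentially small probability. The final value of $s$ then satisfies

$$s\le c\,k\rho(s).$$

If $s\ge1$, then $\rho(s)\le\sqrt{2s}$, which gives $s\le2c^2k^2$. Substituting this into $\rho(s)$ gives $s=O(k\rho(k))$. □

**Corollary 3.7** *If a balanced window system has an ordering of excess $k$, an ordering of excess $O(k\rho(k))$ can be found in randomized polynomial time.*

**Proof.** By Theorem 2.2, (TR) has optimum at most $k$. Algorithm B finds a feasible assignment of cost $O(k\rho(k))$, and the excess of its tournament is at most that cost. Apply Theorem 3.2. □

## 4 Approximation algorithms and their guarantees

For each of the two sum objectives, it remains to choose the windows and check that they are balanced. For each of the two widths, we show how to repair the resulting ordering where it is too wide. None of the algorithms needs to know $k$.

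### 4.1 Minimum Linear Arrangement

The cost of an ordering $\pi$ of $G$ is $\sum_{uv\in E}|\pi(u)-\pi(v)|$. More generally, let $\mathcal E$ be a list of nonempty subsets of $V$, and define

$$\mathrm{holes}(\pi)=\sum_{e\in\mathcal E}\Big(\max_{v\in e}\pi(v)-\min_{v\in e}\pi(v)+1-|e|\Big).$$

When $\mathcal E=E$, this is the cost of the arrangement minus $|E|$. When $\mathcal E$ lists the supports of the nonzero rows of a $0/1$ matrix, it is the number of zeros that must become ones to make the ones of each row consecutive in the column order $\pi$. Minimizing it is the consecutive ones augmentation problem [12].

**Algorithm**

1. Form (TR) for the windows $(e,e)$, $e\in\mathcal E$.
2. Run Algorithm B, followed by Algorithm A.

**Theorem 4.1** *If $k=\min_\pi\mathrm{holes}(\pi)$, the algorithm finds in randomized polynomial time an ordering with $O(k\rho(k))$ holes. In particular, for an unweighted graph with optimal arrangement cost $|E|+k$, it finds an arrangement of cost $|E|+O(k\rho(k))$.*

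**Proof.** In every tournament $W_T(e,e)$ contains $e$. So $\Phi(T)-\mathrm{ex}(T)=\sum_e|e|$, and the system is balanced. For an ordering, $\mathrm{ex}(\pi)=\mathrm{holes}(\pi)$. Apply Corollary 3.7. □

### 4.2 Minimum Cut Linear Arrangement

For $0\le i\le n$, *gap* $i$ of an ordering separates the first $i$ vertices from the others. Let $c(i)$ be the number of edges crossing it. The cutwidth of the ordering is $\max_i c(i)$, and $\mathrm{cw}(G)$ is its minimum over all orderings. The arrangement cost is $\sum_i c(i)$.

Anand [5, Theorem 1.1] gives deterministic polynomial-time algorithms that find an ordering of cutwidth $O(\log n)\,\mathrm{cw}(G)$ and a path decomposition of width $O(\log n)\,\mathrm{pw}(G)$, where $\mathrm{pw}(G)$ is the pathwidth. Here and in Section 4.4 we splice such a solution into ours. Splicing two layouts to control both width and total size was done for interval supergraphs by Dereniowski and Stański [10]. We need to charge the increase to the excess alone. We assume $E\neq\emptyset$ in both sections.

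**Algorithm**

1. Find $\pi$ by Theorem 4.1, and an ordering $\tau$ of cutwidth $h=O(\log n)\,\mathrm{cw}(G)$.
2. Call gap $i$ of $\pi$ *high* if $c(i)>4h$.
3. For each maximal run $i,\dots,j$ of high gaps, sort the vertices in positions $i,\dots,j+1$ according to $\tau$.

**Theorem 4.2** *For an unweighted graph with optimal arrangement cost $|E|+k$, the algorithm finds in randomized polynomial time one ordering with cost $|E|+O(k\rho(k))$ and cutwidth $O(\log n)\,\mathrm{cw}(G)$.*

**Proof.** The sorted sets are disjoint, and a gap that is not high keeps the same set of vertices before it. Consider a gap within a sorted set $R$. An edge crossing it crosses gap $i-1$, or crosses gap $j+1$, or has both ends in $R$. There are at most $4h$, $4h$ and $h$ edges of these three kinds. So the new cutwidth is at most $9h$, and each high gap adds at most $5h$ to the cost.

Every degree is at most $2h$, because $\tau$ has cutwidth $h$. Hence, in $\pi$, more than $2h$ edges pass strictly over the vertex that follows a high gap. Each of these incidences is a hole, so there are at most $\mathrm{holes}(\pi)/(2h)$ high gaps. The new ordering has at most $\frac72\mathrm{holes}(\pi)$ holes. □

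### 4.3 Minimum Interval Graph Completion

We now want to add as few edges as possible to $G$ to obtain an interval graph. Write $N[u]$ for the set consisting of $u$ and its neighbors. For an ordering $\pi$, let $I_\pi$ be the intersection graph of the intervals

$$\Big[\pi(u),\ \max_{v\in N[u]}\pi(v)\Big],\qquad u\in V.$$

This is an interval supergraph of $G$. Let $\mathrm{fill}(\pi)=|E(I_\pi)|-|E|$.

Every interval supergraph $J$ of $G$ contains some $I_\pi$. To see this, order the vertices by the left endpoints of their intervals in a representation of $J$, breaking ties arbitrarily. Suppose $\pi(u)<\pi(w)\le\pi(v)$ and $uv\in E$. The interval of $u$ reaches the left endpoint of $v$, so it also contains the left endpoint of $w$. Thus $uw$ is an edge of $J$. It follows that the least number of added edges is $\min_\pi\mathrm{fill}(\pi)$.

**Algorithm**

1. Form (TR) for the windows $(\{u\},N[u])$, $u\in V$.
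2. Run Algorithm B, followed by Algorithm A, to get an ordering $\pi$.
3. Return $I_\pi$.

**Theorem 4.3** *Let $k$ be the least number of edges whose addition turns the unweighted graph $G$ into an interval graph. The formula in step 1 has optimum exactly $k$. The algorithm runs in randomized polynomial time and adds $O(k\sqrt{\log(k+2)})$ edges.*

**Proof.** Let $T$ be any tournament. Since $N[u]\subseteq\mathrm{In}_T(N[u])$,

$$W_T(\{u\},N[u])\cap N[u]=\{u\}\cup\{v: uv\in E,\ u\to v\}.$$

Sum the sizes of these sets over $u$. Each edge of $G$ is counted exactly once, at the tail of its arc. So

$$\Phi(T)-\mathrm{ex}(T)=n+|E|,$$

and the system is balanced.

For an ordering $\pi$, the excess counts the pairs $(u,w)$ with $uw\notin E$ and

$$\pi(u)<\pi(w)\le\max_{v\in N[u]}\pi(v).$$

These are the edges of $I_\pi$ outside $E$, each counted once. Hence $\mathrm{ex}(\pi)=\mathrm{fill}(\pi)$. Theorem 3.2 gives the first assertion and Corollary 3.7 gives the second. □

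Subtracting $|E|$ from the relaxation in [8] would not give a useful lower bound on $k$. Its objective is $\sum_u\max_{v:uv\in E}d_f(u,v)$, where an ordering has directed distances $d_f(u,v)=\max\{0,\pi(v)-\pi(u)\}$. Averaging over all consecutive orderings of a clique on $m$ vertices makes each directed distance within it $(m+1)/6$. The clique then contributes $m(m+1)/6$, although it has $m(m-1)/2$ edges. Adding a large disjoint clique to any graph thus pushes the value of that relaxation below $|E|$, while $k$ stays the same.

### 4.4 Minimum Pathwidth

Let $b(i)$ be the number of vertices before gap $i$ that have a neighbor after it. The vertex separation of the ordering is $\max_i b(i)$, and its minimum over all orderings is $\mathrm{pw}(G)$ [14]. A path decomposition of width $h$ gives an ordering of vertex separation at most $h$, by listing the vertices in order of their first bags.

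The vertex in position $i+1$ has exactly $b(i)$ earlier neighbors in $I_\pi$. Therefore

$$|E(I_\pi)|=\sum_i b(i). \tag{5}$$

**Algorithm**

1. Find $\pi$ by Theorem 4.3. Using [5], find an ordering $\tau$ of vertex separation $h=O(\log n)\,\mathrm{pw}(G)$.
2. Call gap $i$ of $\pi$ *high* if $b(i)>4h$.
3. For each maximal run $i,\dots,j$ of high gaps that has more than $4h$ gaps, sort the vertices in positions $i,\dots,j+1$ according to $\tau$. Return the resulting ordering $\pi'$.

**Theorem 4.4** *With $G$ and $k$ as in Theorem 4.3, the algorithm finds in randomized polynomial time one ordering $\pi'$ with $\mathrm{fill}(\pi')=O(k\rho(k))$ and vertex separation $O(\log n)\,\mathrm{pw}(G)$.*

**Proof.** The value $b(t)$ depends only on the set of the first $t$ vertices, so it changes only within the sorted runs. Also $b(t+1)\le b(t)+1$. Hence $b\le8h$ throughout each run that was left alone.

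Consider a sorted run $i,\dots,j$, with $r=j-i+1\ge4h+1$ gaps and vertex set $R$. After sorting, a vertex counted at one of these gaps is of one of three kinds:

- It precedes $R$, and is counted by $b(i-1)\le4h$.
- It lies in $R$ and has a neighbor after $R$, and is counted by $b(j+1)\le4h$.
- It lies in $R$ and has a neighbor in $R$ across the gap. Since $R$ is ordered by $\tau$, there are at most $h$ such vertices.

So the new vertex separation is at most $9h$. By (5), sorting this run increases the fill by at most $5hr$.

We charge this increase to edges that $I_\pi$ had already added. Consider the edges of $I_\pi$ whose later endpoint is in positions $i+1,\dots,j+1$. Their number is $\sum_{t=i}^j b(t)>4hr$. Their endpoints lie among the $r$ vertices in those positions and the $b(i)=4h+1\le r$ vertices counted at gap $i$.

Each vertex has at most $h$ earlier $G$-neighbors in $\tau$. So these at most $2r$ vertices span at most $2hr$ edges of $G$, and at least $2hr$ of the edges considered are added edges. Different runs charge different edges. Hence $\mathrm{fill}(\pi')\le\frac72\mathrm{fill}(\pi)$. □

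The proofs of Theorems 4.2 and 4.4 work for any ordering $\tau$. A better approximation for either width therefore carries over, with a loss of a factor 9.

## 5 The connection with kernelization

A randomized polynomial kernel for a problem with parameter $k$ is a randomized polynomial-time algorithm that outputs an instance of the same problem of size $k^{O(1)}$, which has the same answer with probability at least $2/3$. Kratsch and Wahlström [15] give such a kernel for Almost 2-SAT, the problem of deciding whether a 2CNF formula has an assignment violating at most $k$ clauses. Since (TR) preserves the optimum, their result transfers.

**Theorem 5.1** *Deciding whether a graph can be made an interval graph by adding at most $k$ edges has a randomized polynomial kernel with parameter $k$.*

**Proof.** We may assume $k<n^2$, since otherwise the answer is yes. Form the formula of Theorem 4.3. Replace each hard clause $a\vee b$ by the $k+1$ pairs $a\vee t_i$, $\neg t_i\vee b$, where the $t_i$ are fresh variables.

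An assignment violating at most $k$ clauses of the new formula satisfies every original hard clause. Conversely, a feasible assignment of (TR) extends to satisfy all the new pairs. By Theorem 4.3, we have an equivalent instance of Almost 2-SAT with the same parameter.

Apply the kernel of [15] to obtain an instance of size $k^{O(1)}$. Almost 2-SAT belongs to NP and interval completion is NP-complete [12]. So this instance can be transformed in polynomial time into an equivalent instance of interval completion, again of size $k^{O(1)}$. □

## 6 Further research

By Theorems 3.2 and 4.3, the only loss in our approximation for interval completion comes from solving a 2CNF deletion problem. The formulas (TR) are rather special, and it would be interesting to know whether they admit a better factor than general formulas do. A deterministic polynomial kernel is another natural goal.

One may also ask for a polylogarithmic approximation to the number of edges added in a chordal completion. The method used here would need a relaxation of tree orderings that can be rounded with no loss, since even a constant loss on the total size prevents the subtraction of $|E|$.
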